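# Incrementality Bidding under Mixed, Delayed and Censored Rewards: The Regret Exponent Is a Cycloid

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser who bids for incrementality values every conversion that an ad causes, including those that arrive after tracking has stopped. Badanidiyuru, Feng, Li and Xu obtain regret $\widetilde O(H^2\sqrt T)$, for $T$ users and $H$ auctions per user, when the effect of each ad decays at a single exponential rate. We determine how far this guarantee extends when the effect is an unknown mixture of exponentials with rates at least $a$, and conversions are reported for time $W$ after the last auction. With $n=T/H$, the minimax regret is
$$\widetilde\Theta\big(H\sqrt T+T\,n^{-\gamma(aW/\log n)}\big),$$
where the graph of $\gamma$ is an arc of a cycloid, capped at $1/2$. For fixed $H$, a constant window forces regret $T^{1-o(1)}$. Square-root regret returns at the sharp threshold $W=u^*a^{-1}\log T$, where $u^*\approx0.208$. If users also convert without seeing ads, then $u^*=1/\pi$. The lower bound hides conversions behind the window using a Blaschke product. The matching algorithm extrapolates the mixed effect of all ads with one explicit linear filter.

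## 1 Introduction

Advertisers increasingly leave their bidding to algorithms, and these algorithms need to know what an impression is worth. Lewis and Wong [18] argue that the right value is its *incrementality*, the number of additional conversions that it causes. Learning this value online is difficult because conversions arrive late and the effects of successive impressions overlap.

Badanidiyuru, Feng, Li and Xu [3] model the problem as an episodic Markov decision process with Poisson conversions, and give an algorithm with regret $\widetilde O(H^2\sqrt T)$. Their estimator needs very little follow-up. To value an ad shown at time $h$, it reads only the conversions in $[h,h+1)$. All later conversions are inferred from the assumption that the effect decays at one exponential rate. They observe that other parametric families could replace the exponential [3, Remark 1], and they regard knowledge of the family as essential.

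This paper asks what is possible without a parametric family. We let each conversion have its own decay rate, so that the effect of an ad is a mixture of exponentials. Mixtures are also what Lewis and Wong propose when the shape of the effect is unknown. We keep the assumption of [3] that all rates are bounded below, so the tails remain exponentially light. The answer then depends on the *attribution window*, the time for which conversions continue to be reported.

**Our Results and Contributions.** We determine the minimax regret up to logarithmic factors, jointly in the number of rounds, the number of episodes and the window (Theorem 1). For fixed $H$ there are three regimes.

- With a constant window, which suffices in [3], the regret is $\widetilde\Theta\big(T\exp(-2\sqrt{aW\log T/\pi})\big)$. It remains $T^{1-o(1)}$ when the rates are also bounded above, as they are in [3] (Theorem 2).
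- With $W=ua^{-1}\log T$ and $u<u^*$, the regret is $\widetilde\Theta(T^{1-\gamma})$, where $(u,\gamma)$ lies on the cycloid $\big(\frac2\pi(1-\cos\theta),\frac1\pi(\theta+\sin\theta)\big)$.
- With $u\ge u^*$, the regret is $\widetilde\Theta(\sqrt T)$. Ignoring the unreported conversions would require $u\ge1/2$, a window about $2.4$ times as long.

In the last regime the dependence on $H$ is linear. So with a logarithmic window, the parametric assumption can be dropped and the bound of [3] improves by a factor of $H$. The algorithm needs no lower bound on the incrementality or on the probability of losing an auction.

**Related Work.** The closest work is [3]. Cheng, Zhao and Xu [6] obtain regret $\widetilde O(dH^2\sqrt T)$ in a variant with $d$-dimensional contexts, where each impression overrides the previous one. Heymann and Sakhi [14] study dynamic values with aggregated feedback, and Wen et al. [25] study contextual marginal values. To our knowledge, this literature has no lower bound that accounts for unreported conversions.

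Exponential conversion delays were used by Chapelle [5]. Bandits with censored conversions have been studied when the delay law is known [22] or shared by all actions [23]. With a shared law, censoring rescales all values and preserves their order. A bidder must compare a value with a price, so she needs the unreported mass itself. In survival analysis this is cure-rate estimation under insufficient follow-up, which has been approached through extreme-value assumptions [11].

On the analytic side, Brown and Grabovsky [4] show that a completely monotone function known to accuracy $\epsilon$ on $[0,1]$ is determined at a fixed $x>1$ to accuracy $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. Their exponent is the first term of (2) below. In our problem the interval grows like $\log(1/\epsilon)$. The decay of the signal and of the Poisson noise then contribute at the same order, and the estimates must be uniform in the window.

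The duality between two-point lower bounds and linear estimators is developed in [8, 15, 19]. Polyanskiy and Wu [19] combine it with complex analysis to find phase transitions in species estimation. We construct both sides explicitly, using two classical ideas: Carleman's extrapolation formula [2] and the discretization of weighted equilibrium measures [20]. The Chebyshev argument in Theorem 2 is in the spirit of [26]. Our algorithm uses optimistic regression on trajectories [1, 10] with the leverage-based truncation of [27].

## 2 Incrementality Bidding (IB) with an Attribution Window

There are $T$ episodes, one per user, with second-price auctions at times $h=1,\dots,H$. The learner bids from a known closed set $\mathcal B\subseteq[0,1]$ that contains $0$. The highest other bid (HOB) $m_h\in[0,1]$ is drawn independently from an unknown distribution $F_h$. A bid $b$ wins if $m_h\le b$, and the learner then pays $m_h$.

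The state at round $h$ is the time $\ell\in[h]$ since the last win, with a fictitious win at time $0$. For a set $A\subseteq[H]$ of winning rounds, let $\mathcal E(A)$ be the set of pairs $(h,\ell)$ at which the wins occur.

**Conversion incrementality.** Fix a known constant $a>0$. For a finite signed measure $\nu$ on $[a,\infty)$, define
$$r_\nu(\tau)=\int\lambda e^{-\lambda\tau}\,\nu(d\lambda)\quad(\tau>0),\qquad \beta(\nu)=\nu([a,\infty))=\int_0^\infty r_\nu(\tau)\,d\tau,$$
and put $r_\nu(\tau)=0$ for $\tau\le0$. Each pair $(h,\ell)$ has an unknown nonnegative measure $\nu_{h,\ell}$, and its incrementality is $\beta_h(\ell)=\beta(\nu_{h,\ell})\le1$. The model of [3] is the case $\nu_{h,\ell}=\beta_h(\ell)\delta_{\lambda_h}$.

**Realized conversions.** Given $A$, conversions form a Poisson process with intensity
$$\mu(\tau)+\sum_{(h,\ell)\in\mathcal E(A)}r_{\nu_{h,\ell}}(\tau-h).\tag{1}$$
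We treat two models together, indexed by a number $s$.

- In the *pure model*, $\mu\equiv0$ as in [3], and $s=1/2$.
- In the *baseline model*, $\mu$ is an unknown measurable function with values in $[0,1]$, and $s=0$. Such a baseline appears in [18].

The role of $s$ is that the Poisson noise at time $H+\tau$ has worst-case scale $e^{-sa\tau}$.

**Observations and regret.** In episode $t$ the learner chooses a policy $\pi^t$, which maps earlier auction outcomes in that episode to bids. Afterwards she sees all HOBs and the times of the conversions in $[1,H+W]$, where $W\in[1,\infty]$ is the window. She does not see what caused a conversion. The paper [3] has no window parameter. Its Section 4 allows $W=\infty$, while its algorithm uses only $W=1$.

Each conversion is worth $1$, whether or not it is reported. Thus
$$R(\pi)=\mathbb E\sum_{(h,\ell)\in\mathcal E(A)}\big(\beta_h(\ell)-m_h\big),\qquad \operatorname{Regret}(T)=T\sup_\pi R(\pi)-\mathbb E\sum_{t=1}^TR(\pi^t).$$
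Let $\mathfrak R=\mathfrak R(H,T,W)$ be the infimum over algorithms of the supremum of the regret over instances.

Throughout, we assume $T\ge8H$ and write
$$n=T/H,\qquad L=\tfrac12\log n\ge1,\qquad u=aW/\log n .$$
Positive constants $c,C$ depend only on $a$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide such constants and powers of $\log T$.

## 3 The Minimax Regret of IB and its Hard Instances

### 3.1 The Regret Exponent

Define
$$E_u(\theta)=\frac\theta\pi+u\,\frac{s+(1-s)\cos\theta}{\sin\theta},\qquad \gamma(u)=\min\Big\{\frac12,\ \min_{0<\theta\le\pi/2}E_u(\theta)\Big\},\tag{2}$$
with $\gamma(\infty)=1/2$.

**Theorem 1 (Minimax regret).** *In both models, for all $H\ge1$, $T\ge8H$ and $W\in[1,\infty]$,*
$$\mathfrak R=\widetilde\Theta\big(H\sqrt T+Tn^{-\gamma(u)}\big).$$

The coefficient of $u$ in (2) is $\frac12\cot(\theta/2)$ in the pure model and $\cot\theta$ in the baseline model. Both are convex in $\theta$. Solving $E_u'(\theta)=0$ therefore gives the graph of $\gamma$ up to the first point $u^*$ at which $\gamma=1/2$:
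$$\text{pure: }\ (u,\gamma)=\Big(\frac{2(1-\cos\theta)}\pi,\frac{\theta+\sin\theta}\pi\Big),\qquad \text{baseline: }\ (u,\gamma)=\Big(\frac{1-\cos2\theta}{2\pi},\frac{2\theta+\sin2\theta}{2\pi}\Big).$$
Both curves are cycloids, up to scaling the axes. In the baseline model $u^*=1/\pi$. In the pure model $u^*=\frac2\pi(1-\sin x_0)\approx0.208$, where $x_0$ solves $\cos x_0=x_0$. In both models $\gamma(u)=2\sqrt{u/\pi}+O(u^{3/2})$ as $u\to0$.

**Corollary 1.** *Fix $H$. If $W$ is a finite constant, then $\mathfrak R=\widetilde\Theta\big(Te^{-2\sqrt{aW\log T/\pi}}\big)$. If $W=u_0a^{-1}\log T$ for a constant $u_0>0$, then $\mathfrak R=\widetilde\Theta(T^{1-\gamma(u_0)})$, which is $\widetilde O(\sqrt T)$ if and only if $u_0\ge u^*$.*

The table lists some exponents of $T$. Its last row corresponds to the bias $e^{-aW}$ from ignoring unreported conversions.

| $aW/\log T$ | 0.05 | 0.1 | 0.2 | 0.3 |
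|---|---|---|---|---|
| Pure model | 0.749 | 0.648 | 0.509 | 0.5 |
| Baseline model | 0.754 | 0.663 | 0.555 | 0.503 |
| No extrapolation | 0.95 | 0.9 | 0.8 | 0.7 |

The analysis in [3] also bounds the rates from above. This does not remove the obstruction. Let $\mathfrak R_\kappa\le\mathfrak R$ be the minimax regret when every $\nu_{h,\ell}$ is supported on $[a,\kappa a]$.

**Theorem 2 (Bounded rates).** *Fix $\kappa>1$. The following hold in both models.*

1. *$\mathfrak R_\kappa=\widetilde\Omega\big(H\sqrt T+Tn^{-\gamma(u+1/(2\kappa))}\big)$.*
2. *Let $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. If $H$ is fixed and $1\le W=o(\log T)$, then*
$$\mathfrak R_\kappa=T\exp\Big(-\big(\tfrac12+o(1)\big)\frac{\log\rho\cdot\log T}{\log((\log T)/W)}\Big).$$

Thus an upper bound on the rates moves the cycloid by at most $1/(2\kappa)$. The proof is in Appendix D.

### 3.2 Hiding Incrementality Behind the Window

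**Definition 1 (Hidden measure).** A signed measure $\sigma$ on $[a,\infty)$ is *hidden on $[0,W]$* if
$$\int\lambda\,d|\sigma|\le1\qquad\text{and}\qquad |r_\sigma(\tau)|\le e^{-L-sa\tau}\quad\text{for }0<\tau\le W.$$

A hidden measure changes the observed intensity by no more than the noise in $n$ episodes. The simplest example is $\sigma_0=a^{-1}e^{-L}\delta_a$, which is hidden on every window.

**Proposition 1.** *(i) $\mathfrak R\ge H\sqrt T/64$. (ii) If $W<\infty$ and $\sigma$ is hidden on $[0,W]$, then $\mathfrak R\ge cT\beta(\sigma)/\sqrt W$. The hard instances use only the rate $a$ and, in (ii), rates in the support of $\sigma$.*

**Theorem 3 (Hidden incrementality).** *For every $n\ge8$ and $W\ge1$, there is a measure $\sigma$ hidden on $[0,W]$ with $\beta(\sigma)\ge cL^{-6}n^{-\gamma(u)}$.*

The intensity $r_\sigma$ that we construct oscillates below the noise level inside the window and is positive after it. At time $W/\sin\theta$ it reaches $n^{-E_u(\theta)}$, up to lower-order factors. The minimization in (2) selects the best time at which to hide conversions. Both proofs are in Appendix A.

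**Remark 1.** In the hard instances, $\beta_h(\ell)\in[1/4,3/4]$ and every bid loses with probability at least $1/2$, so the non-degeneracy conditions of [3] hold. The delay laws can also be made independent of the state, as in [3], if $n$ is replaced by $T$. This leaves Corollary 1 unchanged.

## 4 Incrementality Estimation via Analytic Extrapolation

We estimate the total number of conversions after time $H$ by a weighted count of the reported ones. A logarithmic part of the window is enough, so put $\overline W=\min\{W,\max\{1,L/a\}\}$.

**Definition 2 (Filter).** For $\varepsilon\le1$, an *$\varepsilon$-filter* is a measurable function $\psi:[0,\overline W]\to\mathbb R$ such that
$$|\psi(\tau)|\le1+\varepsilon e^{L+sa\tau}\qquad\text{and}\qquad\Big|\int_0^{\overline W}\psi(\tau)\lambda e^{-\lambda\tau}\,d\tau-1\Big|\le\varepsilon$$
for every $\tau$ and every rate $\lambda$ allowed in the model.

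**Theorem 4 (Extrapolation).** *There is an explicit $\varepsilon$-filter for all rates $\lambda\ge a$, with $\varepsilon\le CL^2n^{-\gamma(u)}$.*

The filter is given in (8) in Appendix B. The exponential law is memoryless, so the combined intensity of all ads after time $H$ is again a mixture of exponentials with allowed rates. One filter therefore handles all the ads together, and we never estimate a decay rate.

## 5 The Bidding Algorithm and its Regret Analysis

We extract $H$ statistics from each episode. For $j<H$, let $Y_j$ count the conversions in $[j,j+1)$. Let $Y_H$ be the sum of $\psi(\tau-H)$ over the conversion times $\tau\in[H,H+\overline W]$.

Old impressions have little effect on $Y_j$. Put $K=\lceil a^{-1}\log T\rceil$ and define the *view* at round $j$ by
$$x_j(A)=\{(h,\ell)\in\mathcal E(A):j-K<h\le j\}.$$
The *type* of a nonempty view is $i=h-\ell$, where $(h,\ell)$ is its earliest pair. The empty view has a type of its own.

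For fixed $j$ and $i$, at most $K^2$ pairs can occur in a view, since $h\in(j-K,j]$ and $h-\ell\in\{i\}\cup(j-K,j)$. Let $d=K^2+1$. The feature $\phi(x)\in\mathbb R^d$ consists of a constant $1$ and the indicators of these pairs, all divided by $\sqrt{K+1}$. Then $\|\phi(x)\|\le1$.

We run one regression for each round and type. Write $\|x\|_M=\sqrt{x^\top Mx}$, and set
$$C_0=\frac2{1-e^{-a}},\qquad v_j=C_1\ \ (j<H),\qquad v_H=C_1L(1+\varepsilon\sqrt n),\qquad\alpha_j=C_2v_jd\log T,$$
where $C_1,C_2$ are sufficiently large constants.

> **Algorithm 1 (Bidding with an $\varepsilon$-filter).** Initialize $\Lambda_{j,i}=I$ and $S_{j,i}=0$ for every round $j$ and type $i$. In each episode $t$:
>
> 1. For every $j$ and every view $x$, of type $i$, compute $U_j(x)=\langle\Lambda_{j,i}^{-1}S_{j,i},\phi(x)\rangle+\alpha_j\|\phi(x)\|_{\Lambda_{j,i}^{-1}}$.
> 2. Set $\bar g_j(x)=\min\{U_j(x),\ \min_{x'}U_j(x')+2C_0\}$, where $x'$ ranges over all views at round $j$.
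> 3. By backward induction, find $\pi^t$ maximizing the expectation of $\sum_j\bar g_j(x_j(A))-\sum_{h\in A}m_h$ under the empirical HOB distributions. For $t=1$, use any policy.
> 4. Play $\pi^t$. For each $j$, let $i$ and $\phi$ be the type and feature of the realized view. Add $\phi\phi^\top$ to $\Lambda_{j,i}$. Then add $\phi Y_j$ to $S_{j,i}$ if $\|\phi\|_{\Lambda_{j,i}^{-1}}|Y_j|\le v_j$.

**Remark 2 (Computation).** Planning needs only the last $K$ outcomes and the last win before them, so there are at most $H2^K\le2HT^{1/a}$ states per round. For fixed $a$ and finite $\mathcal B$, the algorithm uses $\operatorname{poly}(H,T,|\mathcal B|)$ arithmetic operations, plus one evaluation of $\psi$ per late conversion.

**Theorem 5 (Regret).** *With an $\varepsilon$-filter, Algorithm 1 has regret $\widetilde O(H\sqrt T+\varepsilon T)$.*

The proof is in Appendix C.

*Proof of Theorem 1.* Theorems 4 and 5 give the upper bound. If $u\ge u^*$, then $Tn^{-\gamma(u)}=\sqrt{HT}$, and Proposition 1(i) gives the lower bound. If $u<u^*$, then $W\le L/a$, and the lower bound follows from Theorem 3 and both parts of Proposition 1. ∎

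## 6 Discussions and Future Work

A parametric delay law and a logarithmic attribution window are substitutes. Either one permits square-root regret, and Theorem 1 gives the cost of having neither. The results also hold for first-price auctions: the winning bid equals the price in our hard instances, and Lemma 1 below holds for either payment rule.

We have not optimized the logarithmic factors, so the thresholds are asymptotic statements. For bounded rates, our results place the critical constant in $[u^*-1/(2\kappa),u^*]$, and its exact value remains open. The filter also requires the lower bound $a$, and it would be useful to understand the cost of adapting to it.

# Appendix

## A Proofs of the Lower Bounds

### A.1 Proof of Proposition 1

We use standard testing arguments [13, 21]. Take $\mathcal B=[0,1/2]$, and let each HOB be uniform on $\{1/2,1\}$. The bid $1/2$ wins with probability $1/2$ at price $1/2$, and all other bids lose. In the baseline model take $\mu\equiv1$.

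**Part (i).** Let $\Delta=1/(8\sqrt T)$. For $\varsigma\in\{\pm1\}^H$, set $\nu_{h,\ell}=(\frac12+\varsigma_h\Delta)\delta_a$. By Lemma 3 and the chain rule, two instances that differ only in $\varsigma_h$ generate histories with KL divergence at most $16\Delta^2T=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Let $M_h$ count the episodes with bid $1/2$ at round $h$. This round contributes regret $\frac\Delta2(T-\mathbb EM_h)$ if $\varsigma_h=1$, and $\frac\Delta2\mathbb EM_h$ otherwise. The two contributions sum to at least $\Delta T/4$. Averaging over $\varsigma$ gives regret at least $H\Delta T/8$.

**Part (ii).** Assume $\beta(\sigma)>0$. The total variation norm satisfies $\|\sigma\|\le1/a$. For $\epsilon\le a/4$, define
$$\nu^\pm=\big(\tfrac12-\epsilon\|\sigma\|\big)\delta_a+\epsilon(|\sigma|\pm\sigma).$$
These measures are nonnegative and have masses $\frac12\pm\Delta$, where now $\Delta=\epsilon\beta(\sigma)\le1/4$. Moreover, $r_{\nu^\pm}(\tau)\ge\frac a4e^{-a\tau}$.

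In instance $I_0$, set $\nu_{h,\ell}=\frac12\delta_a$ for $h<H$, and $\nu_{H,\ell}=\nu^-$ for all $\ell$. Instance $I_\ell$ changes only $\nu_{H,\ell}$, to $\nu^+$. Let $N_\ell$ count the episodes with a win at $(H,\ell)$. Only these episodes distinguish $I_0$ from $I_\ell$. In each of them the intensity at time $H+\tau$ is at least $ce^{-2sa\tau}$, so Lemma 3 bounds its contribution to the KL divergence by
$$C\epsilon^2\int_0^Wr_\sigma(\tau)^2e^{2sa\tau}\,d\tau\le C\epsilon^2W/n.$$
Choose $\epsilon=c/\sqrt W$ so that this is at most $1/n$.

The regret on $I_0$ is $\Delta\sum_\ell\mathbb E_0N_\ell$. If it is less than $\Delta T/32$, then some $\ell$ has $\mathbb E_0N_\ell\le n/32$. The histories under $I_0$ and $I_\ell$ then have KL divergence at most $1/32$, and total variation distance at most $1/8$. Hence $\mathbb E_\ell N_\ell\le5T/32$.

On $I_\ell$, bidding $1/2$ only at round $H$ and at round $H-\ell$ (if $\ell<H$) earns at least $\Delta/4$ per episode. The learner earns at most $\Delta\mathbb E_\ell N_\ell$ in total, so her regret is at least $3\Delta T/32$. ∎

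For Remark 1, take $\sigma$ hidden with $n=T$. Compare $I_0$ with the instance in which every $\nu_{H,\ell}$ equals $\nu^+$, and repeat the argument with $\sum_\ell N_\ell$ in place of $N_\ell$.

### A.2 Proof of Theorem 3

If $u\ge u^*$, the measure $\sigma_0$ suffices. Assume $u<u^*$. Since $u^*\le1/\pi$, we have $aW<2L/\pi$.

**Step 1: a potential.** For $0<t<W$ and $x>0$, let
$$\omega(t)=\frac1{\pi\sqrt{W^2-t^2}}\Big(\frac{2LW}{\pi t}-(1-s)at\Big),\qquad g(x,t)=\log\frac{x+t}{|x-t|}.$$
Then $0<\omega(t)\le\frac Lt\sqrt{W/(W-t)}$. The kernel $g$ is nonnegative. It increases in $t$ for $t<x$ and decreases in $t$ for $t>x$. We claim that $U(x)=\int_0^Wg(x,t)\omega(t)\,dt$ satisfies
$$U(x)=\begin{cases}L-(1-s)ax,&0<x\le W,\\ \frac{2L}\pi\arcsin\frac Wx-(1-s)a\big(x-\sqrt{x^2-W^2}\big),&x\ge W.\end{cases}\tag{3}$$
Indeed, for $\operatorname{Re}z>0$ and $z\notin(0,W]$,
$$\int_0^W\log\frac{z+t}{z-t}\,\frac{W\,dt}{t\sqrt{W^2-t^2}}=\pi\arcsin\frac Wz,\qquad\int_0^W\log\frac{z+t}{z-t}\,\frac{t\,dt}{\sqrt{W^2-t^2}}=\pi\big(z-\sqrt{z^2-W^2}\big).$$
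In each identity both sides vanish at infinity. Their derivatives agree because
$$\int_0^W\frac{dt}{(z^2-t^2)\sqrt{W^2-t^2}}=\frac\pi{2z\sqrt{z^2-W^2}}.$$
Take real parts at $z=x+iy$ and let $y\downarrow0$. Since $0\le\log|\frac{z+t}{z-t}|\le g(x,t)$, dominated convergence gives (3).

**Step 2: a Blaschke product.** The density $\omega$ is integrable at $W$ but not at $0$. So there are points $W=t_0>t_1>\cdots$ tending to $0$ with $\int_{t_k}^{t_{k-1}}\omega=1$. Let $M$ be the first index with $t_M\le e^{-L}/(2L)$. The bound on $\omega$ gives $M\le CL^2$. Define
$$B(z)=\prod_{k=1}^M\frac{z-t_k}{z+t_k},\qquad\Phi(z)=\frac{zB(z)}{(1+z)^2},\qquad f(z)=e^{-az}\Phi(z).$$
For $x>0$ we have $-\log|B(x)|=\sum_{k=1}^Mg(x,t_k)$.

**Step 3: $f$ is small in the window.** Let $e^{-L}\le\tau\le W$, and choose $j<M$ with $\tau\in[t_{j+1},t_j]$. By monotonicity, $g(\tau,t_k)$ is at least the integral of $g(\tau,\cdot)\omega$ over $[t_k,t_{k-1}]$ when $k\le j$, and over $[t_{k+1},t_k]$ when $k>j$. Therefore
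$$-\log|B(\tau)|\ge U(\tau)-\int_0^{t_M}g(\tau,t)\omega(t)\,dt-\int_{t_{j+1}}^{t_j}g(\tau,t)\omega(t)\,dt.$$
In the first integral $t\le\tau/2$, so $g\le4t/\tau$ and $\omega\le2L/t$. This integral is at most $8Lt_M/\tau\le4$.

By Jensen's inequality, the second integral is at most $4\log\int_{t_{j+1}}^{t_j}e^{g/4}\omega$. Outside $[\tau/2,2\tau]$ we have $e^g\le3$. The contribution of $[\tau/2,2\tau]$ is at most
$$\frac{2L}\tau\int_{\tau/2}^{\min\{2\tau,W\}}\Big(\frac{3\tau}{|t-\tau|}\Big)^{1/4}\Big(\frac W{W-t}\Big)^{1/2}dt\le CL.$$
For $\tau\le W/4$ this holds because $W/(W-t)\le2$. For $\tau>W/4$ it follows from Hölder's inequality with exponents $3$ and $3/2$. So the second integral is at most $4\log(CL)$, and (3) yields
$$|f(\tau)|\le CL^4e^{-L-sa\tau}.\tag{4}$$
This also holds for $0<\tau<e^{-L}$, where $|f(\tau)|\le\tau e^{-a\tau}$.

**Step 4: $f$ is large after the window.** For $x\ge W$ we have $B(x)>0$ and $g(x,t_k)\le\int_{t_k}^{t_{k-1}}g(x,t)\omega(t)\,dt$. Hence
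$$f(x)\ge\frac x{(1+x)^2}e^{-ax-U(x)}>0.$$
At $x=W/\sin\theta$, equation (3) gives $ax+U(x)=2LE_u(\theta)$. Let $x_*$ correspond to the minimizing $\theta$. Then $ax_*+U(x_*)=2L\gamma(u)\le L$, so $1\le x_*\le L/a$. Since $U$ decreases on $[W,\infty)$, we get $f\ge cL^{-1}n^{-\gamma(u)}$ on $[x_*,x_*+1]$. Together with (4), this gives
$$\int_0^\infty f\ge cL^{-1}n^{-\gamma(u)}-CL^5e^{-L}.\tag{5}$$

**Step 5: $f$ is a signed mixture.** The real rational function $\Phi$ vanishes at infinity and has its poles on the negative axis. By partial fractions, $\Phi(z)=\int_0^\infty e^{-\lambda z}\varphi(\lambda)\,d\lambda$ for a real, exponentially decaying function $\varphi$. On the imaginary axis,
$$|B(iy)|=1,\qquad|yB'(iy)|\le\sum_{k=1}^M\frac{2t_k|y|}{t_k^2+y^2}\le M.$$
So $|\Phi(iy)|=|y|/(1+y^2)$ and $|\Phi'(iy)|\le(M+1)/(1+y^2)$. Cauchy–Schwarz and Plancherel's theorem give
$$\|\varphi\|_1\le\|(1+\lambda)\varphi\|_2\le\|\Phi(i\,\cdot)\|_2+\|\Phi'(i\,\cdot)\|_2\le CL^2.$$
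Let $\sigma(d\lambda)=cL^{-4}\varphi(\lambda-a)\,d\lambda/\lambda$ on $[a,\infty)$. Then $r_\sigma=cL^{-4}f$. For small $c$, the last display and (4) show that $\sigma$ is hidden.

If the first term of (5) is at least twice the second, then $\beta(\sigma)\ge cL^{-5}n^{-\gamma(u)}$. Otherwise $e^{-L}\ge cL^{-6}n^{-\gamma(u)}$, and $\sigma_0$ suffices. ∎

## B Proof of Theorem 4

If $\overline W<W$, then $a\overline W/(2L)\ge1/2>u^*$, so replacing $W$ by $\overline W$ does not change $\gamma$. We may therefore assume $W=\overline W$. Put $\tau_0=W/(4L)$ and $w=W-2\tau_0$.

For $\operatorname{Re}\zeta>0$, using principal branches, define
$$z(\zeta)=\sqrt{\zeta^2+w^2},\qquad\Psi(\zeta)=\frac{2L}\pi\arctan\frac w\zeta+sa\,z(\zeta)+(1-s)a\zeta,\qquad Q(\zeta)=\frac\zeta{\zeta+w}e^{\Psi(\zeta)}.$$
The identity $2(\operatorname{Re}\sqrt v)^2=|v|+\operatorname{Re}v$ shows that $\operatorname{Re}z(\zeta)\ge\operatorname{Re}\zeta$. The real part of $\arctan(w/\zeta)$ is half the angle that $[-iw,iw]$ subtends at $\zeta$. Hence, for each $\lambda\ge a$, the analytic function $e^{-\lambda z(\zeta)}Q(\zeta)$ is bounded by $e^L$. The boundary values satisfy
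$$\begin{aligned}|y|<w:&\quad z(iy)=\sqrt{w^2-y^2},&&|Q(iy)|\le(|y|/w)\,e^{L+sa\,z(iy)};\\ |y|>w:&\quad\operatorname{Re}z(iy)=0,&&|Q(iy)|\le1.\end{aligned}\tag{6}$$
A bounded analytic function on a half-plane is the Poisson integral of its boundary values [12]. With $P_\xi(y)=\xi/(\pi(\xi^2+y^2))$, we obtain
$$e^{-\lambda z(\xi)}Q(\xi)=\int_{\mathbb R}e^{-\lambda z(iy)}Q(iy)P_\xi(y)\,dy\qquad(\xi>0).$$

Let $\xi_0>0$ solve $z(\xi_0)=w+\tau_0$, so that $\xi_0\ge\tau_0$. Multiply by $\lambda e^{-\lambda\tau_0}z'(\xi)/Q(\xi)$ and integrate over $\xi\ge\xi_0$. This gives
$$e^{-\lambda W}=\int_{\mathbb R}\lambda e^{-\lambda(\tau_0+z(iy))}Q(iy)k(y)\,dy,\qquad k(y)=\int_{\xi_0}^\infty\frac{\xi+w}{z(\xi)}e^{-\Psi(\xi)}P_\xi(y)\,d\xi.\tag{7}$$
The kernel $k$ is positive, even and independent of $\lambda$.

We next bound $J=\int k$, which also justifies the exchange of integrals. Put $u'=aw/(2L)=(1-\frac1{2L})u$. Substituting $\xi=w\cot\theta$ gives
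$$\Psi(\xi)=2LE_{u'}(\theta)\ge(2L-1)E_u(\theta)\ge(2L-1)\gamma(u).$$
Also $\Psi(\xi)\ge a\xi$ and $\xi+w\le\sqrt2\,z(\xi)$. Use the first bound on $\Psi$ for $\xi\le L/a$ and the second for $\xi>L/a$. Since $\gamma\le1/2$, we get
$$J\le\sqrt2\int_0^\infty e^{-\Psi(\xi)}\,d\xi\le CLn^{-\gamma(u)}.$$
Moreover, $k\le J/(\pi\tau_0)$, because $P_\xi\le1/(\pi\xi)$. Set $\varepsilon=J/\tau_0\le CL^2n^{-\gamma(u)}$. If $\varepsilon>1$, the constant function $1$ is a $1$-filter and we are done.

By (6), the part of (7) with $|y|>w$ has modulus at most $\lambda e^{-\lambda\tau_0}J\le\varepsilon$. In the remaining part, use $Q(-iy)=\overline{Q(iy)}$ and substitute $\tau=\sqrt{w^2-y^2}$. It becomes $\int_0^w\chi(\tau)\lambda e^{-\lambda(\tau_0+\tau)}\,d\tau$, where we define
$$\chi(\tau)=\frac{2\tau}y\,k(y)\operatorname{Re}Q(iy)\ \text{ with }y=\sqrt{w^2-\tau^2},\qquad\psi(\tau)=1+\chi(\tau-\tau_0),\tag{8}$$
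and $\chi=0$ outside $(0,w)$. By (6), $|\chi(\tau)|\le\varepsilon e^{L+sa\tau}$, which gives the required bound on $\psi$. Finally, $\int_0^W\lambda e^{-\lambda\tau}d\tau=1-e^{-\lambda W}$, and $\chi$ supplies the missing $e^{-\lambda W}$ to within $\varepsilon$. ∎

## C Proof of Theorem 5

For a function $G$ on subsets of $[H]$, let $R(\pi;G,F)=\mathbb E[G(A)-\sum_{h\in A}m_h]$. We need a version of the simulation lemma [16].

**Lemma 1.** *Suppose that adding or removing one round changes $G$ by at most $D$, and that $|F_h(b)-F_h'(b)|\le\eta$ for all $h$ and $b\in[0,1]$. If $\pi$ is obtained by backward induction for $(G,F')$, then*
$$\sup_{\pi'}R(\pi';G,F)-R(\pi;G,F)\le2H(D+2)\eta.$$

*Proof.* Let $V_H=G$. For $A\subseteq[h-1]$, let $V_{h-1}(A)$ be the supremum over $b\in\mathcal B$ of
$$F_h'(b)V_h(A\cup\{h\})+(1-F_h'(b))V_h(A)-\Big(bF_h'(b)-\int_0^bF_h'\Big).$$
By induction, adding or removing one round changes each $V_h$ by at most $D$. Replacing $F'$ by $F$ therefore changes the displayed expression by at most $(D+2)\eta$. Telescoping along an episode generated under $F$ shows that every policy has value at most $V_0(\emptyset)+H(D+2)\eta$. It also shows that $\pi$ has value at least $V_0(\emptyset)-H(D+2)\eta$. ∎

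*Proof of Theorem 5.*

**Means.** By (1) and Lemma 3,
$$\mathbb E[Y_j\mid A]=c_j+\sum_{(h,\ell)\in\mathcal E(A),\,h\le j}y_j(h,\ell),\qquad y_j(h,\ell)=\int e^{-\lambda(j-h)}p_j(\lambda)\,\nu_{h,\ell}(d\lambda).$$
Here $c_j$ is the contribution of $\mu$. The weights are $p_j(\lambda)=1-e^{-\lambda}$ for $j<H$, and $p_H(\lambda)=\int\psi(\tau)\lambda e^{-\lambda\tau}d\tau$. Definition 2 gives
$$|y_j(h,\ell)|\le2e^{-a(j-h)},\qquad\Big|\sum_{j=h}^Hy_j(h,\ell)-\beta_h(\ell)\Big|\le\varepsilon e^{-a(H-h)}.$$
Put $g_j(x)=c_j+\sum_{(h,\ell)\in x}y_j(h,\ell)$ and $G(A)=\sum_jg_j(x_j(A))$. Summing geometric series, we obtain
$$|g_j(x)-c_j|\le C_0,\qquad\big|\mathbb E[Y_j\mid A]-g_j(x_j(A))\big|\le C_0/T,\tag{9}$$
and, for every policy,
$$\Big|R(\pi;G,F)-\sum_jc_j-R(\pi)\Big|\le C_0(\varepsilon+H/T).\tag{10}$$

**Second moments.** Given $A$, each $Y_j$ with $j<H$ is Poisson with mean at most $1+C_0$. After time $H$, the ads contribute a mixture of exponentials of total mass at most $C_0$. For every $\lambda\ge a$,
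$$\int_0^{\overline W}e^{2sa\tau}\lambda e^{-\lambda\tau}\,d\tau\le\int_0^{\overline W}\big((\lambda-a)+a\big)e^{-(\lambda-a)\tau}\,d\tau\le1+a\overline W.$$
The baseline is present only when $s=0$, and then $|\psi|\le1+\varepsilon\sqrt n$. By Lemma 3, $\operatorname{Var}(Y_H\mid A)\le CL(1+\varepsilon\sqrt n)^2$ and $|c_H|\le CL(1+\varepsilon\sqrt n)$. So for large $C_1$ and every $j$,
$$\mathbb E[Y_j^2\mid A]\le v_j^2\qquad\text{and}\qquad v_j\ge\max\{C_0,|c_j|\}.$$

**Optimism.** On views of a fixed round and type, $g_j(x)=\langle\vartheta,\phi(x)\rangle$ for a vector with
$$\|\vartheta\|^2\le(K+1)(c_j^2+4K^2)\le v_j^2d^2.$$
Apply Lemma 2 to each round and type, using zero features and responses in episodes where that type does not occur. The conditioning includes the auction outcomes of the current episode. Apply Lemma 4 to each round and episode. Give each application failure probability $(HT)^{-3}$. The regret of an episode is at most $2H$, so failures contribute $O(1)$ in total.

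Consider an episode $t\ge2$ at whose start these bounds hold. The empirical HOB distributions are accurate to $\eta_t=C\sqrt{\log T/(t-1)}$. We have $U_j\ge g_j$, and by (9) the clipping in Step 2 preserves this inequality. Thus
$$0\le\bar g_j(x)-g_j(x)\le2\alpha_j\|\phi(x)\|_{\Lambda_{j,i}^{-1}}.\tag{11}$$

Each $\bar g_j$ takes values in an interval of length $2C_0$. Adding or removing a win changes only its own pair and that of the next win, so it changes at most $2K$ views. Lemma 1 therefore applies to $\sum_j\bar g_j(x_j(A))$ with $D=4KC_0$. Combining it with (10) and (11), the regret of episode $t$ is at most
$$2C_0(\varepsilon+H/T)+CKH\eta_t+2\,\mathbb E\Big[\sum_j\alpha_j\|\phi(x_j(A))\|_{\Lambda_{j,i}^{-1}}\ \Big|\ \text{past}\Big],\tag{12}$$
where $i$ is the type of $x_j(A)$. The first two terms sum to $\widetilde O(\varepsilon T+H\sqrt T)$.

**Summing the bonuses.** Let $N_{j,i}$ count the episodes whose view at round $j$ has type $i$. By Lemma 2 and Cauchy–Schwarz, the last terms of (12) sum to
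$$\widetilde O\Big(\mathbb E\sum_{j,i}v_j\sqrt{N_{j,i}}\Big).$$
Round $H$ has at most $H+1$ types. It contributes $\widetilde O(v_H\sqrt{HT})=\widetilde O(\sqrt{HT}+\varepsilon T)$. For $j<H$, the empty views contribute $\widetilde O(H\sqrt T)$.

A nonempty view with earliest pair $(h,\ell)$ has $j-i\le K-1+\ell\le K\ell$. Each pair lies in at most $K$ views, and the gaps $\ell$ in one episode sum to at most $H$. Summing over nonempty types, we get $\sum_{j,i}(j-i)N_{j,i}\le K^2HT$. Hence
$$\sum_{j,i}\sqrt{N_{j,i}}\le\Big(K^2HT\sum_{0\le i<j\le H}\frac1{j-i}\Big)^{1/2}\le KH\sqrt{T(1+\log H)}.$$
Adding the contributions proves the theorem. ∎

## D Proof of Theorem 2

In this appendix, constants may also depend on $\kappa$.

**Part 1.** By Proposition 1(i), we may assume $u<u^*$, so that $W\le L/a$. Let $D=L/(\kappa a)$. Theorem 3 gives a measure $\sigma$ hidden on $[0,W+D]$ with $\beta(\sigma)\ge cL^{-6}n^{-\gamma(u+1/(2\kappa))}$. Define
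$$\sigma'(d\lambda)=\tfrac12e^{-\lambda D}\,\mathbb I\{\lambda\le\kappa a\}\,\sigma(d\lambda).$$
Then $|2r_{\sigma'}(\tau)-r_\sigma(\tau+D)|\le e^{-L-a\tau}$ for all $\tau>0$. So $\sigma'$ is hidden on $[0,W]$, and
$$2\beta(\sigma')\ge\beta(\sigma)-(D+1/a)e^{-L}.$$
One of $\sigma'$ and $\sigma_0$ therefore has mass at least $c\beta(\sigma)/L$. Apply Proposition 1(ii) to it.

**Part 2.** Let $P_k$ be the Chebyshev polynomial of degree $k$ for $[a,\kappa a]$, normalized by $P_k(0)=1$. Its roots lie in this interval. Its maximum modulus there is $2/(\rho^k+\rho^{-k})$, attained with alternating signs at points $a=\lambda_0<\dots<\lambda_k=\kappa a$.

Put $k_0=L/\log(L/W)$. Since $1\le W=o(L)$, we have $k_0/W\to\infty$ and $\log(k_0/W)\sim\log(L/W)$. Also $\log L=o(k_0)$ and $k_0=o(L)$. It suffices to prove that $\mathfrak R_\kappa=T\rho^{-(1+o(1))k_0}$.

*Lower bound.* Let $p_0,\dots,p_k$ be the weights of the divided difference at $\lambda_0,\dots,\lambda_k$. They alternate in sign and annihilate polynomials of degree less than $k$. Scale them so that $\sum|p_i|=1$ and $p_iP_k(\lambda_i)>0$. Let $\sigma=\sum_ip_i\delta_{\lambda_i}/\lambda_i$. Since $(1-P_k(\lambda))/\lambda$ is a polynomial of degree $k-1$,
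$$\beta(\sigma)=\sum_i\frac{p_iP_k(\lambda_i)}{\lambda_i}\ge\frac{\rho^{-k}}{\kappa a}.$$
Taylor's theorem at $\lambda=a$ gives $|r_\sigma(\tau)|\le e^{-a\tau}(\kappa a\tau)^k/k!$. Thus $\sigma$ is hidden once $(e\kappa aW/k)^k\le e^{-L}$. This holds for some $k=(1+o(1))k_0$, and Proposition 1(ii) gives the lower bound.

*Upper bound.* Split $[0,W]$ into $k\ge W$ equal bins, numbered from $0$. An exponential delay of rate $\lambda$ falls in bin $j$ with probability $x(1-x)^j$, where $x=1-e^{-\lambda W/k}$. By concavity, $x\in[x_a,\kappa x_a]$, where $x_a=1-e^{-aW/k}\ge cW/k$. Define weights $\psi_j$ by the polynomial identity
$$\sum_{j=0}^{k-1}\psi_j(1-x)^j=\frac{1-P_k(ax/x_a)}x,$$
and let $\psi=\psi_j$ on bin $j$. Then $|\int\psi(\tau)\lambda e^{-\lambda\tau}d\tau-1|\le2\rho^{-k}$ for all $\lambda\in[a,\kappa a]$.

All roots of $x\mapsto P_k(ax/x_a)$ are at least $x_a$. So the right side of the identity is bounded by $(3/x_a)^k$ on the circle $|x|=2$, and hence inside it. Cauchy's estimate on $|1-x|=1$ gives $|\psi_j|\le(Ck/W)^k$. For some $k=(1-o(1))k_0$ this is at most $\rho^{-k}e^L$, so $\psi$ is a $2\rho^{-k}$-filter. Theorem 5 completes the proof. ∎

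## E Auxiliary Technical Lemmas

The first lemma is a variant of truncated linear regression [27]. We include a short proof, since powers of $d$ cost us only logarithmic factors.

**Lemma 2 (Truncated regression).** *Let $(\mathcal F_t)$ be a filtration. For $t\le T$, let $\phi_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable with $\|\phi_t\|\le1$, and let $Y_t$ be $\mathcal F_t$-measurable. Suppose that*
$$\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le v^2,\qquad\big|\mathbb E[Y_t\mid\mathcal F_{t-1}]-\langle\vartheta,\phi_t\rangle\big|\le v/\sqrt T,\qquad\|\vartheta\|\le vd.$$
*Define*
$$\Lambda_t=I+\sum_{k\le t}\phi_k\phi_k^\top,\qquad q_t=\|\phi_t\|_{\Lambda_t^{-1}},\qquad\hat\vartheta_t=\Lambda_t^{-1}\sum_{k\le t}\phi_kY_k\,\mathbb I\{q_k|Y_k|\le v\}.$$
*Then $\sum_t\|\phi_t\|^2_{\Lambda_{t-1}^{-1}}\le2d\log(1+T)$. Moreover, with probability at least $1-p$, for all $0\le t\le T$,*
$$\|\hat\vartheta_t-\vartheta\|_{\Lambda_t}\le Cv\big(d\log(2T)+\log(1/p)\big).$$

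*Proof.* We have $q_t^2=1-\det\Lambda_{t-1}/\det\Lambda_t$, so $\sum q_t^2\le\log\det\Lambda_T\le d\log(1+T)$. The first claim follows from $\Lambda_t\preceq2\Lambda_{t-1}$.

Write the truncated response as $\langle\vartheta,\phi_t\rangle+b_t+\eta_t$, where $b_t$ is predictable and $\eta_t$ is a martingale difference. The second-moment bound gives $|b_t|\le v/\sqrt T+vq_t$. Also $q_t|\eta_t|\le2v$, and $\eta_t$ has conditional variance at most $v^2$. With $Z_t=\sum_{k\le t}\phi_k\eta_k$,
$$\|\hat\vartheta_t-\vartheta\|_{\Lambda_t}\le\|\vartheta\|+\Big(\sum_kb_k^2\Big)^{1/2}+\|Z_t\|_{\Lambda_t^{-1}}.$$
The first two terms satisfy the claimed bound.

For the third, fix $x\in\mathbb R^d$ and consider the martingale
$$X_t=\frac1{2v}\sum_{k\le t}\langle x,\phi_k\rangle\eta_k\,\mathbb I\{\|x\|_{\Lambda_k}\le1\}.$$
Its increments are at most $1$ in absolute value, and its total conditional variance is at most $1/4$. Use $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-\iota}$, this gives $X_t\le\iota+1/4$ for all $t$.

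Take a net of the Euclidean unit ball with mesh $1/(4\sqrt{1+T})$ and size $N\le(12\sqrt{1+T})^d$ [24]. Apply a union bound over the net with $\iota=\log(N/p)$. If $Z_t\ne0$, some net point $x$ is within $1/4$ of $\Lambda_t^{-1}Z_t/(2\|Z_t\|_{\Lambda_t^{-1}})$ in the $\Lambda_t$-norm. It satisfies $\|x\|_{\Lambda_k}\le1$ for all $k\le t$. Hence
$$\tfrac14\|Z_t\|_{\Lambda_t^{-1}}\le\langle x,Z_t\rangle\le2v(\iota+1/4).\qquad∎$$

The last two lemmas are standard.

**Lemma 3 (Poisson processes [7]).** *For a Poisson process with integrable intensity $r$ and a bounded function $\psi$, the sum of $\psi$ over the points has mean $\int\psi r$ and variance $\int\psi^2r$. The KL divergence between Poisson processes with intensities $r$ and $r'$ is*
$$\int\Big(r\log\frac r{r'}-r+r'\Big)\le\int\frac{(r-r')^2}{r'}.$$

**Lemma 4 (DKW inequality [9, 17]).** *If $\hat F$ is the empirical distribution function of $t$ independent samples from $F$, then $\sup_b|\hat F(b)-F(b)|\le\sqrt{\log(2/p)/(2t)}$ with probability at least $1-p$.*
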